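# The Price of Rectangularity in Reward-Free Offline Learning with Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-rectangular uncertainty sets are studied because they are believed to be less conservative than rectangular ones. We prove that they can save a polynomial factor in data, and we determine that factor up to logarithms. Consider a discounted MDP with $S$ states and horizon $H=1/(1-\gamma)$, observed through i.i.d. offline transitions. For all reward functions simultaneously, a learner must come within $\varepsilon$ of every deterministic policy of concentrability at most $C$.

We construct a non-rectangular set that achieves this with $\tilde O(SCH^3/\varepsilon^2)$ samples, which is the minimax rate for a single fixed reward. Linear programming attains the same rate in polynomial time. In contrast, robust dynamic programming over any rectangular set built from the data needs $\tilde\Omega(S^2CH^3/\varepsilon^2)$ samples, and one rectangular set attains this rate. The lower bound holds for large $S$, at least three actions, $C\ge12$, $H\ge\log_2S$ and $\varepsilon\le c/\log^2S$. It extends to every Bellman equation that has a unique solution and in which the reward enters additively.

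## 1 Introduction

A robust Markov decision process (MDP) evaluates a policy by its worst return over a set of transition kernels. Most of the theory assumes that this set is *rectangular*, that is, a product over states [3, 4, 5]. Rectangularity gives a Bellman equation, and it is essentially the only assumption that does [6]. Without it, evaluation and planning are NP-hard in general [5, 7].

The reason to give up rectangularity is that it lets the worst case happen in every state at once. Kumar et al. [1] support this concern by comparing volumes, and they develop a dual formulation for coupled $L_p$ balls. However, a smaller volume does not imply better decisions. A rectangular set can be shrunk or reshaped, and for one fixed reward, state-by-state pessimism is already minimax optimal in offline learning [8]. This leaves a basic question:

> Is there a learning problem in which a non-rectangular set beats every rectangular set, and by how much?

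We answer it for *reward-free* offline learning. Here one data set must serve all rewards, including rewards designed or fitted after the data were seen.

Our starting point is the observation in [1] that the worst kernel perturbs all rows along one common direction. A return depends on the kernel only through its action on one value vector. Protecting against all value vectors costs about $S$ units of confidence. A non-rectangular set can pay this cost once and share it among the rows. We show that a rectangular set must, in effect, pay it in every row.

**Contributions.** All bounds below concern the guarantee in Definition 2.1.

- We give a non-rectangular kernel uncertainty set whose robust optimal policies need $\tilde O(SCH^3/\varepsilon^2)$ samples, for every $0<\varepsilon\le H$ (Theorem 3.4).
- We attain the same rate with $O(\log N)$ linear programs, where $N$ is the sample size. The algorithm does not need to know $C$ and also handles concave objectives (Theorem 5.1).
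- We prove that every Bellman learner (Definition 2.2) needs $\tilde\Omega(S^2CH^3/\varepsilon^2)$ samples in the parameter range stated in the abstract (Theorem 4.1). The rectangular hull of our set matches this bound.

### 1.1 Related Work

**Non-Rectangular Robust MDPs.** Budgets shared across states go back to Mannor et al. [9]. We take from [1] the description of a coupled ball as a union of `sa`-rectangular sets. The conference version [2] evaluates policies over $L_1$ balls in polynomial time. Gadot et al. [10] relate coupled reward uncertainty to penalties on the occupancy measure. These works take the uncertainty set as given. Li, Kuhn and Sutter [11] build non-rectangular sets from data and prove asymptotic large-deviation optimality.

**Conservatism of Rectangular Sets.** Osband and Van Roy [12] argue that the usual rectangular confidence sets are loose. Petrik and Russel [13] observe that a useful set need not contain the true kernel. Our lower bound allows such sets, and it requires no confidence property at all. We know of no earlier sample complexity separation against all rectangular sets.

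**Offline Learning.** For a fixed reward, the rate $SCH^3/\varepsilon^2$ is necessary [14] and sufficient up to logarithms [8]. A union bound over value vectors adds a factor of $S$. The version-space method of Uehara and Sun [15] covers all rewards with $\tilde O(S^2ACH^4/\varepsilon^2)$ samples, where $A$ is the number of actions. Yin and Wang [16] treat all rewards under uniform coverage.

Linear programs with bounded density ratios were used by Zhan et al. [17] and Ozdaglar et al. [18]. The latter work is the closest to our algorithm. Its tabular bound is already linear in $S$, but it is not minimax optimal in the horizon.

**Tools.** Lemma A.2 is a known type of empirical likelihood bound [19, 20], proved by a universal portfolio argument [21]. Lemma A.3 adapts the total variance argument of [22]. Our hard instances use Paninski's perturbations [23], in the spirit of the reward-free exploration lower bound of Jin et al. [24].

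## 2 Preliminary

An MDP has $S$ states, $A$ actions, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Rewards lie in $[0,1]^{S\times A}$. Policies are stationary and may be randomized.

For a kernel $Q$, write $Q_{sa}v=\sum_{s'}Q(s'|s,a)v(s')$. Let $v^\pi_Q\in[0,H]^S$ be the value function of $\pi$, and let $d^\pi_Q$ be its state–action occupancy measure, which has total mass $H$. The return is $J^\pi_Q(R)=\langle d^\pi_Q,R\rangle$. For every $v\in\mathbb R^S$, the flow equations give

$$J^\pi_Q(R)=\langle\mu,v\rangle+\sum_{s,a}d^\pi_Q(s,a)\big[R(s,a)+\gamma Q_{sa}v-v(s)\big].\tag{1}$$

The robust return over a compact set $\mathcal U$ is $J^\pi_{\mathcal U}(R)=\min_{Q\in\mathcal U}J^\pi_Q(R)$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.

**Offline Data.** The true kernel $P$ is unknown. We observe $N$ independent triples $(s,a,s')$ with $(s,a)\sim\nu$ and $s'\sim P_{sa}$. Let $N_{sa}$ be the counts and $\hat P$ the empirical kernel, with unobserved rows taken to be uniform. The concentrability of a policy is

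$$C(\pi)=\max_s\sum_a\frac{(1-\gamma)\,d^\pi_P(s,a)}{\nu(s,a)}\ \ge1,$$

where $0/0=0$. For deterministic policies this is the usual single-policy coefficient [14].

A learner maps the data and a reward $R$ to a policy $\hat\pi_R$. It may be randomized and may know $\gamma,\mu,\nu,C$ and $\varepsilon$.

**Definition 2.1.** A learner is *$(C,\varepsilon)$-accurate* with $N$ samples if, for every $P,\mu,\nu$, the following holds with probability at least $0.9$:

$$J^{\hat\pi_R}_P(R)\ge J^\pi_P(R)-\varepsilon\quad\text{for all rewards }R\text{ and all deterministic }\pi\text{ with }C(\pi)\le C.$$

**Definition 2.2.** A *Bellman learner* uses the data to build functions $F_s(q,v)$ of an action distribution $q$ and a vector $v\in\mathbb R^S$. These functions are continuous in $q$ and do not depend on $R$. For every reward $R$, the equation

$$v(s)=\max_q\big\{\langle q,R(s,\cdot)\rangle+F_s(q,v)\big\}\quad\text{for all }s\tag{2}$$

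must have a unique solution. The learner outputs a policy attaining these maxima. It may break ties in any way, also depending on $R$.

Every nonempty compact `s`-rectangular set $\times_s\mathcal U_s$ built from the data defines a Bellman learner, with

$$F_s(q,v)=\gamma\min_{Q_s\in\mathcal U_s}\sum_aq(a)Q_{sa}v.$$

Its output maximizes the robust return over stationary policies [5]. The definition also covers `sa`-rectangular sets, additive count-based penalties and state-wise policy regularizers.

## 3 Method

We use a weighted $L_2$ ball in square-root coordinates, with a small free allowance in each row. Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Fix $\delta\in(0,1)$ and put

$$\iota=\big\lceil\ln\big(e^2(N+1)^2SA/\delta\big)\big\rceil,\qquad n_{sa}=N_{sa}+\iota.$$

For $b\in\mathbb R_+^{S\times A}$, define the sets of kernels

$$\mathcal U^{\tt sa}(b)=\big\{Q:\ n_{sa}\,h(Q_{sa},\hat P_{sa})^2\le3\iota+b_{sa}\ \text{ for all }s,a\big\},\qquad \mathcal U=\bigcup_{\|b\|_1\le S\iota}\mathcal U^{\tt sa}(b).$$

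The rectangular hull $\mathcal U^\square=\mathcal U^{\tt sa}(S\iota\mathbf 1)$ gives the whole budget to every row.

The set $\mathcal U$ need not contain $P$. It does contain a substitute for $P$ for each value vector on the grid $\mathcal G=\{0,H/N,2H/N,\dots,H\}^S$.

**Proposition 3.1.** The following event $\mathcal E$ has probability at least $1-\delta$.

- (a) $n_{sa}\ge N\nu(s,a)/2$ for all $s,a$.
- (b) For every $v\in\mathcal G$ there is a kernel $W\in\mathcal U$ such that, for all $s,a$, the mean and variance of $v$ under $W_{sa}$ equal those under $P_{sa}$.

We call $W$ a *witness* for $v$. The event $\mathcal E$ involves no reward and no policy, so the bounds derived from it hold for all of them at once.

### 3.1 Dual Formulation of the Budget

The adversary's budget becomes a norm on occupancy measures. For $d\ge0$, with $d/n$ denoting entrywise division, let

$$\Omega(d)=\iota\big(3\|d/n\|_1+S\|d/n\|_\infty\big).$$

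Hölder's inequality gives

$$\sum_{s,a}d(s,a)\,h(Q_{sa},\hat P_{sa})^2\le\Omega(d)\quad\text{for all }Q\in\mathcal U.\tag{3}$$

On $\mathcal E$ we have $\sum_ad^\pi_P(s,a)/n_{sa}\le2HC(\pi)/N$ for every $s$. Hence

$$\Omega(d^\pi_P)\le x(\pi):=\frac{8\iota SHC(\pi)}{N}.\tag{4}$$

For $Q\in\mathcal U^\square$, the factor $S$ multiplies the $L_1$ norm instead. The left side of (3) at $d=d_P^\pi$ is then at most $(S+3)\iota\|d^\pi_P/n\|_1\le Sx(\pi)$. This difference is the source of the saving.

Write $d(s)=\sum_ad(s,a)$. Call $d\ge0$ a *subflow* of a kernel $Q$ if

$$d(s)\le\mu(s)+\gamma\sum_{s',a}d(s',a)\,Q(s|s',a)\quad\text{for all }s.$$

Its policy is $\pi_d(a|s)=d(s,a)/d(s)$, chosen arbitrarily where $d(s)=0$. Let

$$\psi(x)=10H(\sqrt x+x).$$

**Lemma 3.2.** Every subflow $d$ of $\hat P$ and every reward $R$ satisfy

$$J^{\pi_d}_{\mathcal U}(R)\ge\langle d,R\rangle-\psi(\Omega(d)).$$

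Thus an empirical subflow of small norm certifies a robust return. Conversely, every well-covered policy has such a subflow.

**Lemma 3.3.** On $\mathcal E$, for every policy $\pi$ there is a subflow $d\le2d^\pi_P$ of $\hat P$ with

$$\|(d^\pi_P-d)_+\|_1\le\psi(x(\pi))+2H^2/N.$$

### 3.2 Robust Policy Evaluation

Put $\varepsilon_N(\pi)=\sqrt{\iota\,S\,C(\pi)H^3/N}$.

**Theorem 3.4.** On $\mathcal E$, for all rewards $R$ and policies $\pi$,

$$-H^2/N\le J^\pi_P(R)-J^\pi_{\mathcal U}(R)\le200\,\varepsilon_N(\pi).$$

Moreover, every maximizer $\hat\pi$ of the robust return for $R$ satisfies

$$J^{\hat\pi}_P(R)\ge J^\pi_P(R)-200\,\varepsilon_N(\pi)\quad\text{for all }\pi.$$

Both statements hold for $\mathcal U^\square$ with $\sqrt S\,\varepsilon_N(\pi)$ in place of $\varepsilon_N(\pi)$.

Take $\delta=0.1$. Then $\mathcal U$ gives a $(C,\varepsilon)$-accurate learner with $\tilde O(SCH^3/\varepsilon^2)$ samples, and $\mathcal U^\square$ gives one with $\tilde O(S^2CH^3/\varepsilon^2)$ samples.

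## 4 Revealing the Price of Rectangularity

The hull is only one rectangular set. The next theorem shows that no other does substantially better.

**Theorem 4.1.** There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge3$, $\gamma\ge1/2$, $C\ge12$ and $0<\varepsilon\le c\,\gamma^{\log_2S}/\log^2S$. Every $(C,\varepsilon)$-accurate Bellman learner needs

$$N\ \ge\ c\,\gamma^{\log_2S}\,\frac{S^2CH^3}{\varepsilon^2\log^4S}.$$

If $H\ge\log_2S$, then $\gamma^{\log_2S}\ge1/4$, so $\mathcal U^\square$ is optimal among Bellman learners up to logarithms. For a fixed $\gamma>1/2$, the exponent of $S$ is $2-\log_2(1/\gamma)$, which still exceeds one.

The proof uses a binary tree with one uncertain action at each leaf, and it has two steps.

1. To compete with covered policies, the learner must follow small reward advantages along many paths. With $v$ fixed, equation (2) makes each decision depend only on the local reward. Small rewards along one path can therefore lead the learner to a single leaf.
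2. Some terminal reward is aligned with the estimation error at that leaf, and the learner cannot recognize it. For this reward the error at that leaf is about $\sqrt S$ times its typical size.

For unrestricted learners, Theorem 3.4 is optimal up to logarithms. The matching bound is essentially that of [14], and we include a proof for our success criterion.

**Proposition 4.2.** Let $S\ge4$, $A\ge3$, $\gamma\ge1/2$, $C\ge12$ and $0<\varepsilon\le H/60$. Every $(C,\varepsilon)$-accurate learner needs $N\ge cSCH^3/\varepsilon^2$, for an absolute constant $c>0$.

> **Message to Practitioners.** When rewards are tuned on the same data as the model, a policy can overfit by concentrating on a few transitions. A shared uncertainty budget charges for this concentration directly. A separate budget for each state also charges the policies that do not concentrate.

## 5 Policy Improvement

We do not maximize $J^\pi_{\mathcal U}$ exactly. It is enough to maximize the certificate of Lemma 3.2.

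The method applies to every finite-valued objective of the form

$$f(d)=\inf_k\big(\langle d,R_k\rangle+c_k\big),\qquad R_k\in[0,1]^{S\times A},\ c_k\in\mathbb R.\tag{5}$$

Examples are a single reward, the worst case over any set of rewards, and the imitation objective $-\|(d^{\rm target}-d)_+\|_1$.

**Algorithm 1: Dual Robust Planning**

1. For each $t\in\{4^{-k}:0\le k\le\lceil\log_4N\rceil\}$, find a subflow $d_t$ of $\hat P$ that maximizes $f(d)$ subject to $\Omega(d)\le t$.
2. Choose the $t$ that maximizes $f(d_t)-\psi(t)$.
3. Output $\hat\pi=\pi_{d_t}$.

**Theorem 5.1.** On $\mathcal E$, for every objective (5) and every policy $\pi$, the output satisfies

$$f(d^{\hat\pi}_P)\ge f(d^\pi_P)-400\,\varepsilon_N(\pi).$$

For $f(d)=\langle d,R\rangle$, the algorithm solves $O(\log N)$ linear programs with $O(SA)$ variables and constraints. It therefore runs in polynomial time on rational inputs.

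## 6 Discussion

In the range of Theorem 4.1 with $H\ge\log_2S$, reward-free offline learning takes $\tilde\Theta(SCH^3/\varepsilon^2)$ samples with non-rectangular sets and $\tilde\Theta(S^2CH^3/\varepsilon^2)$ samples with rectangular ones. The better rate is attainable in polynomial time.

Two features of Definition 2.1 matter. First, the guarantee covers all rewards at once. For one reward fixed in advance, dynamic programming attains the optimal rate [8]. Second, the learner must compete with every covered deterministic policy, including suboptimal ones, and our lower bound uses this.

**Future Work.** We leave open whether the separation persists when only rewards with a covered optimal policy count. We also leave open the exact exponent of $S$ for Bellman learners at a fixed discount factor, and the extension to function approximation.

## Appendix A: Helper Results

**Lemma A.1.** For distributions $p,q$ and $v\in[0,H]^S$,

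$$|(q-p)v|\le2h(p,q)\sqrt{\mathrm{Var}_p(v)}+H\,h(p,q)^2.$$

*Proof.* Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Take the inner product with $v-pv$ and apply Cauchy–Schwarz to the first term. ∎

**Lemma A.2.** Let $\hat p$ be the empirical distribution of $k\ge1$ independent samples $Y_1,\dots,Y_k$ from $p$. For a fixed vector $v$, let

$$Z=k\min\{\mathrm{KL}(\hat p\|q):\ qv=pv,\ qv^2=pv^2\},$$

where $q$ ranges over distributions on the support of $p$. Then $\mathbb E e^Z\le e(k+1)^2$.

*Proof.* Work on the support of $p$. Let $\mathcal F$ be the span of $v-pv$ and $v^2-pv^2$, and let $\Lambda=\{g\in\mathcal F:g\ge-1\}$. This set is convex and contains a neighbourhood of $0$ in $\mathcal F$. It is compact because $pg=0$ on $\mathcal F$. Put $\Phi(g)=\prod_i(1+g(Y_i))$, so that $\mathbb E\Phi(g)=1$ for each fixed $g$.

Let $q^*$ attain the minimum. The constraints are polyhedral, so there are multipliers $\lambda\in\mathbb R$ and $g^*\in\mathcal F$ with $\hat p/q^*\le\lambda+g^*$, and equality holds where $q^*>0$. Here the ratio is $0$ where $\hat p=0$. Summing against $q^*$ gives $\lambda=1$. Hence $g^*\in\Lambda$ and $e^Z=\Phi(g^*)$.

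On the set $\frac k{k+1}g^*+\frac1{k+1}\Lambda$ we have $\Phi\ge(\frac k{k+1})^k\Phi(g^*)\ge\Phi(g^*)/e$. This set fills at least a $(k+1)^{-2}$ fraction of $\Lambda$. So $e^Z$ is at most $e(k+1)^2$ times the average of $\Phi$ over $\Lambda$. Taking expectations proves the claim. ∎

**Lemma A.3.** Let $d$ be a subflow of $Q$, let $R$ be a reward, and let $v\in[0,H]^S$. Suppose that a kernel $Q'$ and numbers $h_{sa}\ge0$ satisfy

$$|(Q-Q')_{sa}v|\le2h_{sa}\sqrt{\mathrm{Var}_{Q_{sa}}(v)}+Hh_{sa}^2,\qquad\sum_{s,a}d(s,a)h_{sa}^2\le x.$$

Define

$$E=\gamma\sum_{s,a}d(s,a)\,|(Q-Q')_{sa}v|,\qquad G=\sum_s\Big|\sum_ad(s,a)\big[R(s,a)+\gamma Q'_{sa}v-v(s)\big]\Big|.$$

Then $E\le\psi(x)+G$.

*Proof.* The slacks in the subflow inequalities are nonnegative and sum to $1-(1-\gamma)\|d\|_1\le1$. Hence $\|d\|_1\le H$ and

$$\gamma\sum_{s,a}d(s,a)\,Q_{sa}v^2\le\sum_sd(s)v(s)^2+H^2.$$

Let $\bar v(s)=\gamma\sum_a\pi_d(a|s)Q_{sa}v\in[0,H]$. By the definitions of $E$ and $G$,

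$$\sum_sd(s)\big(v(s)-\bar v(s)\big)_+\le\langle d,R\rangle+E+G\le H+E+G.$$

Put $V=\sum_{s,a}d(s,a)\mathrm{Var}_{Q_{sa}}(v)$. Jensen's inequality and $\gamma\ge\gamma^2$ give

$$\gamma V\le H^2+\sum_sd(s)\big(v(s)^2-\bar v(s)^2\big)\le3H^2+2H(E+G).$$

By Cauchy–Schwarz and then the AM–GM inequality,

$$E\le2\sqrt{x\gamma V}+Hx\le2\sqrt3\,H\sqrt x+\tfrac12(E+G)+5Hx.$$

Rearranging proves the claim. ∎

**Proof of Proposition 3.1.** Let $\lambda=N\nu(s,a)$. The Chernoff bound gives $\Pr(N_{sa}<\lambda-\sqrt{2\lambda\iota})\le e^{-\iota}$, and $\sqrt{2\lambda\iota}\le\lambda/2+\iota$. So (a) fails with probability at most $SAe^{-\iota}\le\delta/2$.

For (b), fix $v\in\mathcal G$ and condition on the observed state–action pairs. Let $Z_{sa}$ be the variable of Lemma A.2 for row $(s,a)$, and let $W_{sa}$ be a minimizer. If $N_{sa}=0$, take $Z_{sa}=0$ and $W_{sa}=P_{sa}$. The variables $b_{sa}=(Z_{sa}-\iota)_+$ are independent, and

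$$\mathbb Ee^{b_{sa}}\le1+e^{1-\iota}(N+1)^2\le1+\frac1{SA}.$$

Thus $\Pr(\|b\|_1>S\iota)\le e^{1-S\iota}$. A union bound over $\mathcal G$ gives total probability at most $e\big((N+1)e^{-\iota}\big)^S\le\delta/2$.

Finally, the inequalities $h^2\le\mathrm{KL}$ and $h^2\le2$ give

$$n_{sa}h(W_{sa},\hat P_{sa})^2\le Z_{sa}+2\iota\le3\iota+b_{sa}.$$

So $W\in\mathcal U$ whenever $\|b\|_1\le S\iota$. ∎

**Use of Witnesses.** Let $W$ be a witness for $v$ and let $Q'$ be any kernel. Since $W$ and $P$ give $v$ the same means and variances, Lemma A.1 shows that the first hypothesis of Lemma A.3 holds with $Q=P$ and $h_{sa}=h(W_{sa},Q'_{sa})$.

## Appendix B: Dual Formulation

**Proof of Lemma 3.2.** Fix $Q'\in\mathcal U$ and let $v=v^{\pi_d}_{Q'}$. Apply Lemma A.3 with $Q=\hat P$ and $h_{sa}=h(\hat P_{sa},Q'_{sa})$. Here $G=0$, so (3) gives $E\le\psi(\Omega(d))$. Since $v\ge0$, the subflow inequalities yield

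$$J^{\pi_d}_{Q'}(R)=\langle\mu,v\rangle\ge\sum_{s,a}d(s,a)\big[v(s)-\gamma\hat P_{sa}v\big]\ge\langle d,R\rangle-E.\qquad∎$$

**Proof of Lemma 3.3.** Write $d^*=d^\pi_P$, and let $\mathcal D$ be the polytope of subflows $d\le2d^*$ of $\hat P$. It contains $0$. Fix a reward $R$ and put $T_v(s,a)=R(s,a)+\gamma\hat P_{sa}v-v(s)$. Linear programming duality gives

$$\max_{d\in\mathcal D}\langle d,R\rangle=\min_{v\ge0}\ \langle\mu,v\rangle+2\langle d^*,(T_v)_+\rangle.$$

Replacing $v$ by $\min(v,H)$ does not increase the right side. Indeed, $T_v\le0$ afterwards at the truncated states, and $T_v$ does not increase elsewhere. Rounding down to $\mathcal G$ then increases the right side by at most $2H^2/N$.

For the resulting $v\in\mathcal G$, apply Lemma A.3 with $d=d^*$, $Q=P$, $Q'=\hat P$ and a witness for $v$. By (3) and (4), we may take $x=x(\pi)$. Using $2y_+=y+|y|$ and (1),

$$\langle\mu,v\rangle+2\langle d^*,(T_v)_+\rangle\ge\langle d^*,R\rangle-E+G\ge\langle d^*,R\rangle-\psi(x(\pi)).$$

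Hence $\min_R\max_{d\in\mathcal D}\langle d-d^*,R\rangle\ge-\psi(x(\pi))-2H^2/N$. The minimax theorem lets us exchange the minimum and the maximum. The claim follows because $\min_R\langle d-d^*,R\rangle=-\|(d^*-d)_+\|_1$. ∎

## Appendix C: Robust Policy Evaluation and Improvement

In this appendix $x=x(\pi)$. Note that $H\sqrt x=\sqrt8\,\varepsilon_N(\pi)$ and $3H^2/N\le Hx$.

**Proof of Theorem 3.4.** Round $v^\pi_P$ down to $v\in\mathcal G$, and let $W$ be a witness for $v$. Apply (1) with kernel $W$ and vector $v^\pi_P$. Since $(W-P)v=0$,

$$J^\pi_W(R)-J^\pi_P(R)=\gamma\sum_{s,a}d^\pi_W(s,a)\,(W-P)_{sa}(v^\pi_P-v)\le H^2/N.$$

This proves the left inequality for $\mathcal U$, and hence for $\mathcal U^\square\supseteq\mathcal U$.

Next fix $Q'\in\mathcal U$. Round $v^\pi_{Q'}$ down to a new $v\in\mathcal G$ with witness $W$. Apply Lemma A.3 with $d=d^\pi_P$, $Q=P$ and $h_{sa}=h(W_{sa},Q'_{sa})$. The triangle inequality, (3) and (4) give $\sum d\,h^2\le4x$. The rounding gives $G\le H^2/N$. By (1),

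$$J^\pi_P(R)\le\langle\mu,v\rangle+G+E\le J^\pi_{Q'}(R)+\psi(4x)+2H^2/N.$$

For a robust maximizer $\hat\pi$ it follows that

$$J^{\hat\pi}_P(R)\ge J^{\hat\pi}_{\mathcal U}(R)-\frac{H^2}N\ge J^\pi_{\mathcal U}(R)-\frac{H^2}N\ge J^\pi_P(R)-\psi(4x)-\frac{3H^2}N.$$

If $x\le1$, then $\psi(4x)+3H^2/N\le61H\sqrt x\le200\,\varepsilon_N(\pi)$. If $x>1$, the bounds involving $\varepsilon_N(\pi)$ are trivial, because returns lie in $[0,H]$. For $\mathcal U^\square$, the same argument applies with $Sx$ in place of $x$. ∎

**Proof of Theorem 5.1.** The values of $f$ at two occupancy measures differ by at most $H$, so we may assume $x\le1/2$. Since $2x\ge1/N$, some grid value $t$ lies in $[2x,8x]$. The subflow of Lemma 3.3 is feasible for this $t$. Therefore

$$f(d_t)-\psi(t)\ge f(d^\pi_P)-\psi(x)-2H^2/N-\psi(8x).$$

Let $\hat t$ be the chosen value. Apply Lemma 3.2 and the left inequality of Theorem 3.4 to each $R_k$. This gives

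$$f(d^{\hat\pi}_P)\ge f(d_{\hat t})-\psi(\hat t)-H^2/N.$$

By the choice of $\hat t$, the total loss is at most

$$\psi(x)+\psi(8x)+3H^2/N\le130H\sqrt x\le400\,\varepsilon_N(\pi).$$

Finally, the constraint $\Omega(d)\le t$ becomes linear after adding one variable for $\|d/n\|_\infty$. ∎

## Appendix D: Lower Bounds

Sections D.1–D.4 prove Theorem 4.1.

### D.1 The Instances

Let $m=2^L$ be the largest power of two with $4m\le S$. Put

$$K=L+1,\qquad\theta=200K\varepsilon,\qquad\Delta=4000K^2\varepsilon,$$

and define $\alpha$ by $\Delta=\gamma^{L+1}\alpha H/(2(1+\gamma))$. Then $\alpha\le6\Delta/(\gamma^LH)$. For small $c$, the hypothesis on $\varepsilon$ gives

$$\alpha\le1/2\qquad\text{and}\qquad2\theta/\gamma^L\le1/4.$$

The states are the nodes of a complete binary tree with levels $0,\dots,L$, together with $2m$ absorbing sinks $(i,y)\in[m]\times\{\pm1\}$. The process starts at the root. Any further states are absorbing and unreachable. The actions are $0,1,2$, and any further actions copy action $0$.

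For $\sigma\in\{\pm1\}^{m\times m}$, define the kernel $P_\sigma$ as follows.

- At an internal node, actions $1$ and $2$ move to the first and second child. Action $0$ moves to a uniformly random child.
- At leaf $j$, every action stays at $j$ with probability $\gamma$ and otherwise exits to a sink. Given an exit, sink $(i,y)$ has probability $(1+\alpha y\sigma_{ji})/(2m)$ under action $1$, and $1/(2m)$ under the other actions.

Let $p^\pi(u)$ be the probability that $\pi$ passes through node $u$. The occupancy of $u$ is $w_up^\pi(u)$, where $w_u=\gamma^\ell$ at level $\ell<L$ and $w_u=\gamma^L/(1-\gamma^2)$ at the leaves. It does not depend on $\sigma$, and $w_u\ge\gamma^L$.

**Data Distribution.** Let $\pi_0$ always play action $0$. Its normalized state occupancy $\bar\rho$ does not depend on $\sigma$. To sample from $\nu$, draw $s\sim\bar\rho$ and then a uniform action in $\{0,1,2\}$. The exception is at the leaves, where action $1$ has probability $4/C$ and actions $0$ and $2$ share the rest equally.

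Call a deterministic policy *simple* if it uses only actions $0,1,2$ and plays action $0$ at all internal nodes outside at most two levels. Its normalized state occupancy is at most $4\bar\rho$. Since $C\ge12$, every simple policy has $C(\pi)\le C$ under every $P_\sigma$.

**Rewards.** For $r\in\{\pm1\}^m$, let $R^r$ equal $(1+yr_i)/2$ at sink $(i,y)$ and $1/2$ elsewhere. Write $z_j(\sigma,r)=\frac1m\sum_i\sigma_{ji}r_i$. Summing over exits from the leaves gives

$$J^\pi_{P_\sigma}(R^r)=\frac H2+\Delta\sum_jp^\pi(j)\,\pi(1|j)\,z_j(\sigma,r).\tag{6}$$

Suppose that a Bellman learner is $(C,\varepsilon)$-accurate with fewer samples than the theorem states. Draw $\sigma$ uniformly, and draw the data $X$ from $P_\sigma$. Say that $(\sigma,X)$ *succeeds* if the inequalities of Definition 2.1 hold. By fixing the learner's random seed, we may assume that it is deterministic and that $(\sig\!ma,X)$ succeeds with probability at least $0.9$.

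Call a leaf $j$ *exposed* for $(X,r)$ if some reward $R$ satisfies

$$p^{\hat\pi_R}(j)\,\hat\pi_R(1|j)\ge0.9\qquad\text{and}\qquad|J^\pi_{P_\tau}(R)-J^\pi_{P_\tau}(R^r)|\le\Delta/8\ \text{ for all }\pi\text{ and }\tau.\tag{7}$$

This property depends only on $X$, $r$ and $j$.

### D.2 Changing Rewards Without Changing Values

Fix $(X,r)$, and let $v$ solve (2) for $R^r$. At a tree node $u$, define

$$f_u(\xi)=\max_q\{\langle q,\xi\rangle+F_u(q,v)\},\qquad\xi\in\mathbb R^A.$$

This function is convex and nondecreasing, and $f_u(\xi+\lambda\mathbf 1)=f_u(\xi)+\lambda$. Every maximizer $q$ is a subgradient.

Suppose that we change the reward on the tree while keeping $f_u(R(u,\cdot))=v(u)$ at every node. Then $v$ still solves (2), so it is the unique solution for the new reward.

**Removing Ties.** Convex functions are differentiable almost everywhere. At each node, choose a point of differentiability very close to $\frac12\mathbf 1$, and shift it by a constant to restore $f_u=v(u)$. This gives a reward $R^\circ$ with the same solution $v$ and a unique maximizer at every tree node. We make the change small enough that the tree rewards lie in $[1/4,3/4]$ and every return changes by at most $\varepsilon/4$.

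**Tilting.** For $0<t\le2\theta$, to *tilt $u$ toward $a$ by $t$* means to replace $R^\circ(u,\cdot)$ with

$$R^\circ(u,\cdot)+\frac t{w_u}(e_a-\kappa\mathbf 1),\qquad\text{where }\ \kappa=\frac{w_u}t\Big[f_u\Big(R^\circ(u,\cdot)+\frac t{w_u}e_a\Big)-v(u)\Big]\in[0,1].$$

Tilting any set of nodes keeps the reward in $[0,1]$ and leaves $v$ unchanged. It has three further properties.

- **(T1)** A tilt changes the return of any policy $\pi$ by $t\,p^\pi(u)\big(\pi(a|u)-\kappa\big)$. This follows from the formula for the occupancy of $u$.
- **(T2)** Every maximizer $q$ after the tilt has $q(a)\ge\kappa$. This follows by using $q$ as a candidate in $f_u(R^\circ(u,\cdot))=v(u)$.
- **(T3)** If $q$ and $q'$ are maximizers for the tilts $\theta$ and $2\theta$, then $q'(a)\ge q(a)$. This follows by adding their two optimality inequalities.

### D.3 Accuracy Exposes Many Leaves

**Lemma D.1.** If $(\sigma,X)$ succeeds and $\max_j|z_j(\sigma,r)|\le\varepsilon/(4\Delta)$, then at least $m/5$ leaves are exposed for $(X,r)$.

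*Proof.* By (6), every policy has return within $\varepsilon/2$ of $H/2$ under $P_\sigma$ and $R^\circ$.

Let $p(u)$ denote the passage probabilities of the learner's policy for $R^\circ$. Choose a child $o$ of the root with $p(o)\le1/2$. Let $u_0,u_1=o,u_2,\dots,u_L$ be a uniformly random root-to-leaf path through $o$, and let $p^*(u)$ be the probability that it contains $u$. Call a node *light* if $p^*(u)>0$ and $p(u)\le p^*(u)$. The root is light.

For $\ell\ge1$, the ratios $p(u_\ell)/p^*(u_\ell)$ form a nonnegative martingale that starts at $p(o)\le1/2$. By the maximal inequality, the whole path is light with probability at least $1/2$.

We now test the learner on one level $\ell$ and one action $a$ at a time. At the root we use the action leading to $o$. At the other internal levels we use each $a\in\{1,2\}$, and at the leaves we use $a=1$.

For the test $(\ell,a)$, tilt all light nodes of level $\ell$ toward $a$ by $\theta$, with offsets $\kappa_u$. Let $1-\eta(u,a)$ be the probability that the learner then assigns to $a$ at $u$. Its maximizers at earlier levels are unique and unchanged, so it still reaches $u$ with probability $p(u)$.

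Compare the learner with the simple policy that moves to $o$ at the root, plays $a$ at level $\ell$, and plays $0$ elsewhere. This policy reaches each node $u$ of level $\ell$ with probability $p^*(u)$. Success and (T1) give

$$\varepsilon\ge-\varepsilon+\theta\sum_u\Big[p^*(u)(1-\kappa_u)-p(u)\big(1-\eta(u,a)-\kappa_u\big)\Big],$$

where the sum is over the light nodes of level $\ell$. By (T2), $1-\eta(u,a)-\kappa_u\ge0$. Since $p(u)\le p^*(u)$, we obtain

$$\sum_up^*(u)\,\eta(u,a)\le2\varepsilon/\theta.\tag{8}$$

Let $a_\ell\in\{1,2\}$ be the action leading from $u_\ell$ to $u_{\ell+1}$, and let $a_L=1$. Each $a_\ell$ is independent of $u_\ell$. By (8), the sum of $\eta(u_\ell,a_\ell)$ over the light nodes of the path has expectation at most $2K\varepsilon/\theta=1/100$. So it exceeds $1/10$ with probability at most $1/10$.

Consequently, at least $2/5$ of the $m/2$ paths through $o$ are entirely light and have $\sum_\ell\eta(u_\ell,a_\ell)\le1/10$.

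Fix such a path. Starting from $R^\circ$, tilt each $u_\ell$ toward $a_\ell$ by $2\theta$. By (T3), the learner's new policy satisfies

$$p^{\hat\pi}(u_L)\,\hat\pi(1|u_L)\ge\prod_\ell\big(1-\eta(u_\ell,a_\ell)\big)\ge0.9.$$

By (T1), every return differs from its value under $R^r$ by at most $2\theta K+\varepsilon/4\le\Delta/8$. So the leaf $u_L$ is exposed. ∎

Now draw $r$ and a leaf $j$ uniformly, independently of each other and of $(\sigma,X)$. By Hoeffding's inequality, the condition on $z$ in Lemma D.1 fails with probability at most

$$2m\exp\Big(-\frac m{2(16000K^2)^2}\Big).$$

This is at most $0.01$ for $S\ge S_0$. Hence

$$\Pr\big(j\text{ is exposed for }(X,r)\big)\ge0.89/5=0.178.\tag{9}$$

### D.4 An Exposed Leaf Causes Failure

The likelihood of $X$ factorizes over the signs $\sigma_{ji}$, so these signs are independent given $X$.

We have $\nu(j,1)\le4\gamma^L/(Cm)$. The laws of $X$ under two sign matrices that differ in one entry therefore have KL divergence

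$$N\nu(j,1)\,\frac{1-\gamma}m\,\alpha\ln\frac{1+\alpha}{1-\alpha}\ \le\ \frac{12N\gamma^L\alpha^2}{CHm^2}\ \le\ \frac{432\,N\Delta^2}{\gamma^LCH^3m^2}.$$

Since $m>S/8$ and $\gamma^L\ge\gamma^{\log_2S}$, our assumption on $N$ makes this at most $1/800$ for small $c$.

Let $\beta_{ji}=\mathbb E[\sigma_{ji}\mid X]$. Then $\mathbb E|\beta_{ji}|$ is the total variation distance between the laws of $X$ given $\sigma_{ji}=1$ and given $\sigma_{ji}=-1$. By convexity and Pinsker's inequality, it is at most $1/40$.

We now construct a second sign matrix $\sigma'$, conditionally on $X$ and $j$.

- Draw the rows other than $j$ independently from their posterior laws.
- In row $j$, independently for each $i$, give $\sigma'_{ji}$ its posterior law and couple it maximally with the uniform sign $-r_i$. The two differ with probability $|\beta_{ji}|/2$.

Given $X$, the matrix $\sigma'$ has the posterior law. So $(\sigma',X)$ has the same law as $(\sigma,X)$, and it succeeds with probability at least $0.9$. Also $\mathbb E[1+z_j(\sigma',r)]\le1/40$, so Markov's inequality gives

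$$\Pr\big(z_j(\sigma',r)>-1/2\big)\le0.05.$$

Suppose that $j$ is exposed and $z_j(\sigma',r)\le-1/2$. Take $R$ as in (7). By (6), under $P_{\sigma'}$ and $R^r$ the policy $\pi_0$ has return $H/2$, while $\hat\pi_R$ has return at most

$$H/2+\Delta(-0.45+0.1).$$

Under $R$, the learner therefore loses at least $0.35\Delta-\Delta/4>\varepsilon$ against the simple policy $\pi_0$. So $(\sigma',X)$ does not succeed.

It follows that $j$ is exposed with probability at most $0.1+0.05=0.15$. This contradicts (9) and proves Theorem 4.1. ∎

### D.5 Proof of Proposition 4.2

Use $m=S-2$ leaves, no tree, and a uniform initial distribution on the leaves. There are two sinks $y=\pm1$, with rewards $(1+y)/2$. Each leaf has reward $1/2$ and exits with probability $1-\gamma$. Given an exit from leaf $j$, sink $y$ has probability $(1+\alpha y\sigma_j)/2$ under action $1$ and $1/2$ under the other actions. Define $\nu$ as in Section D.1.

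Choose $\alpha$ so that $\gamma\alpha H/(2(1+\gamma))=5\varepsilon$. Then $\alpha\le30\varepsilon/H\le1/2$.

The policy that plays $1$ where $\sigma_j=1$ and $0$ elsewhere has concentrability at most $C$. The learner's loss against it is

$$\frac{5\varepsilon}m\sum_j\big|\hat\pi(1|j)-\mathbf 1[\sigma_j=1]\big|\ \in[0,5\varepsilon].$$

An accurate learner thus has expected loss at most $1.5\varepsilon$.

The laws of the data under two sign vectors that differ in one entry have KL divergence at most $12N\alpha^2/(CHm)$. If $N<cSCH^3/\varepsilon^2$ with $c$ small, their total variation distance is at most $1/5$. For uniform $\sigma$, each absolute value above then has mean at least $2/5$. The expected loss is at least $2\varepsilon$, a contradiction. ∎
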